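\documentclass[11pt,reqno]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\om}{\omega}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\sfh}{{\mathsf h}}
\newcommand{\sfw}{{\mathsf w}}
\newcommand{\tta}{{\mathtt a}}
\newcommand{\ttb}{{\mathtt b}}
\newcommand{\ttd}{{\mathtt d}}
\newcommand{\tto}{{\mathtt o}}

\title[A Short Proof of the Kashyap--Z\'emor Bound]
{A Short Proof of the Kashyap--Z\'emor Bound on the Size of
Grain-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
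In this paper, we consider binary codes that correct $t$ errors caused by
non-overlapping grains of length two. Kashyap and Z\'emor bounded the size of
such codes for $t=1,2,3$, with the help of a computer for $t=3$, and conjectured
that their bound holds for all $t$. We give a short counting proof that is valid
for every $t$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In the model of high-density magnetic recording due to Mazumdar, Barg and
Kashyap \cite{MBK11}, a track is a row of $n$ bit cells, partitioned into
\emph{grains} of one or two adjacent cells. When a binary word is written on the
track, the second cell of a two-cell grain takes the value of the first. Neither
the encoder nor the decoder knows the partition. The problem is to estimate
$M(n,t)$, the size of the largest code that can be decoded whenever there are at
most $t$ two-cell grains.

Using the fractional covering method of Kulkarni and Kiyavash \cite{KK12},
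Kashyap and Z\'emor \cite[Theorem~4.1]{KZ13} proved that, for $t=1,2,3$,
\begin{equation}\label{eq:main}
M(n,t)\;\le\;2\sum_{\om=0}^{n-1}\binom{n-1}{\om}\frac{1}{V(\om,t)},
\qquad\text{where}\quad V(\om,t)=\sum_{j=0}^{t}\binom{\om}{j}.
\end{equation}
They conjectured the same for all $t$. Their proof treats each value of $t$
separately, by exactly enumerating the possible outputs of the channel. For
$t=3$ it ends with a computer check of small cases and a computer-aided study of
a rational function. Gabrys, Yaakobi and Dolecek \cite[Theorem~1]{GYD15} obtained
the same expression for all $t<n$ when grains may \emph{overlap}. As they point
out, an upper bound in that model does not carry over to the present one, which
has fewer error patterns. Later work sharpened \eqref{eq:main} for $t=1$
\cite{CK14}, \cite{FVY15}, and gave other bounds that are better for certain $n$
and $t$ \cite{SR15}. We know of no other proof of \eqref{eq:main} for $t=2,3$,
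and of no earlier proof for general $t$.

We prove \eqref{eq:main} for all $n$ and $t$ by one argument, which needs no
formula for the number of outputs and no machine computation. It also settles
Conjectures~3.1 and~4.1 of \cite{KZ13}. The idea of bounding an average of ball
sizes, and then passing to reciprocals by convexity, was proposed in
\cite[Section~3.3]{KZ13}. Our contribution is to bound this average by comparing
two families of pairs of sets. The comparison uses a familiar device, which is to
fix the union and intersection of two sets and redistribute the elements one
connected component at a time; see Krattenthaler \cite{Kra96} and Zhao
\cite{Zha10}.

Section~\ref{sec:defs} fixes the notation, and Section~\ref{sec:M} contains the
whole proof of \eqref{eq:main}. Section~\ref{sec:R} recovers the asymptotic
bounds of \cite{KZ13}, and Section~\ref{sec:conclusion} closes with some remarks.

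\section{Definitions and Notation}\label{sec:defs}

We keep the notation of \cite{KZ13}. Let $\Sigma=\{0,1\}$, and let $n$ and $t$ be
positive integers. A \emph{grain pattern} is a subset $E$ of $\{2,\ldots,n\}$ in
which no two elements are consecutive. It turns $\x\in\Sigma^n$ into the word
$\y=\phi_E(\x)$ with $y_j=x_{j-1}$ for $j\in E$, and $y_j=x_j$ for $j\notin E$.
Put
$$
\Phi_t(\x)=\{\phi_E(\x): E \text{ is a grain pattern with } |E|\le t\}.
$$
A code $\cC\subseteq\Sigma^n$ is \emph{$t$-grain-correcting} if the sets
$\Phi_t(\x)$, $\x\in\cC$, are pairwise disjoint, and $M(n,t)$ is the largest size
of such a code.

The \emph{derivative} of $\x$ is $\x'=(x'_2,\ldots,x'_n)$, where
$x'_j=x_{j-1}\oplus x_j$, and $\om(\x')$ is its Hamming weight. Exactly
$2\binom{n-1}{\om}$ words have a derivative of weight $\om$. A \emph{$1$-run} of
$\x'$ is a maximal string of consecutive $1$s. We take $\binom{c}{i}=0$ unless
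$0\le i\le c$.

A \emph{fractional covering} is a function $\sfw:\Sigma^n\to[0,\infty)$ such that
$\sum_{\y\in\Phi_t(\x)}\sfw(\y)\ge1$ for every $\x\in\Sigma^n$. Adding these
inequalities over the words of a largest $t$-grain-correcting code gives
\begin{equation}\label{eq:cover}
M(n,t)\le\sum_{\y\in\Sigma^n}\sfw(\y).
\end{equation}

\section{The Upper Bound on $M(n,t)$}\label{sec:M}

The bound comes from the following inequality, which we prove in
Sections~\ref{sec:derivative} and~\ref{sec:count}.

\begin{proposition}\label{prop:key}
For all positive integers $n$ and $t$, and all $\x\in\Sigma^n$,
\begin{equation}\label{eq:key}
\sum_{\y\in\Phi_t(\x)}V(\om(\y'),t)\;\le\;|\Phi_t(\x)|^2 .
\end{equation}
\end{proposition}

Together with the Cauchy--Schwarz inequality, \eqref{eq:key} gives
$$
\sum_{\y\in\Phi_t(\x)}\frac{1}{V(\om(\y'),t)}
\;\ge\;\frac{|\Phi_t(\x)|^2}{\sum_{\y\in\Phi_t(\x)}V(\om(\y'),t)}\;\ge\;1 .
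$$
Applying \eqref{eq:cover}, and grouping the words $\y$ according to $\om(\y')$,
we arrive at the main result.

\begin{theorem}\label{thm:main}
For all positive integers $n$ and $t$, the function $\y\mapsto1/V(\om(\y'),t)$ is
a fractional covering, and
$$
M(n,t)\le2\sum_{\om=0}^{n-1}\binom{n-1}{\om}\frac{1}{V(\om,t)} .
$$
\end{theorem}

\subsection{Grains and the Derivative}\label{sec:derivative}

Fix $\x$, let $S=\{j:x'_j=1\}$, and let $\cE$ be the set of grain patterns
$E\subseteq S$ with $|E|\le t$. For $E\in\cE$, let $S_E$ be what remains of $S$
after deleting every pair $\{j,j+1\}\subseteq S$ with $j\in E$. The next two
observations are from \cite{KZ13}; we include their proof.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] The map $E\mapsto\phi_E(\x)$ is a bijection from $\cE$ to $\Phi_t(\x)$.
\item[(b)] If $E\in\cE$ and $\y=\phi_E(\x)$, then $\om(\y')\le|S_E|$.
\end{itemize}
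\end{lemma}

\begin{proof}
(a) For any grain pattern $E$, the words $\x$ and $\phi_E(\x)$ differ exactly on
$E\cap S$.

(b) Flipping $x_j$ flips $x'_j$ and, if $j<n$, also $x'_{j+1}$. The pairs
$\{j,j+1\}$ with $j\in E$ are disjoint. If $j+1\in S$, the flip removes two $1$s
from $\x'$. Otherwise it removes one $1$ and creates at most one.
\end{proof}

\subsection{Proof of \eqref{eq:key}}\label{sec:count}

All pairs $(A,B)$ below consist of subsets of $S$ with $|A|\le t$ and $|B|\le t$.
We record such a pair by writing one letter at each $j\in S$:
$$
\tta\ \text{ if } j\in A\setminus B,\qquad
\ttb\ \text{ if } j\in B\setminus A,\qquad
\ttd\ \text{ if } j\in A\cap B,\qquad
\tto\ \text{ otherwise.}
$$
Each $1$-run of $\x'$ then carries a string of letters. Define three families of
pairs by requiring every one of these strings to obey a rule:
\begin{center}
\begin{tabular}{cll}
$\cP$: & only $\tto$ may follow $\tta$, & and no letter may follow $\ttd$;\\[2pt]
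$\cQ$: & only $\tto$ may follow $\tta$, & and only $\tto$ may be next to $\ttd$;\\[2pt]
$\cR$: & neither $\tta\tta$ nor $\ttb\ttb$ occurs, & and only $\tto$ may be next to $\ttd$.
\end{tabular}
\end{center}
The rule for $\cP$ says that whenever $j\in A$ and $j+1\in S$, we have $j\notin B$
and $j+1\notin A\cup B$. This means that $A\in\cE$ and $B\subseteq S_A$. The rule
for $\cR$ means that $A\in\cE$ and $B\in\cE$. By Lemma~\ref{lem:basic},
$$
\sum_{\y\in\Phi_t(\x)}V(\om(\y'),t)\le\sum_{A\in\cE}V(|S_A|,t)=|\cP|,
\qquad\text{and}\qquad |\cR|=|\Phi_t(\x)|^2 .
$$
So it suffices to show that $|\cP|\le|\cQ|\le|\cR|$.

\medskip
\noindent\underline{$|\cP|\le|\cQ|$}.\ \
Take a member of $\cP$. The only strings in it that break the rule for $\cQ$ are
those of the form $u\,\ttb\,\ttd$, where $u$ is a possibly empty string with no
$\ttd$. In each such string, make the replacement
$$
u\,\ttb\,\ttd\ \longmapsto\ \ttd\,\tto\,u .
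$$
The new string has the same length and obeys the rule for $\cQ$, and neither
$|A|$ nor $|B|$ increases. The altered strings are exactly those in which a
letter follows $\ttd$, so the operation can be undone. It is therefore an
injection from $\cP$ to $\cQ$.

\medskip
\noindent\underline{$|\cQ|\le|\cR|$}.\ \
Fix the positions of the letters $\tto$ and $\ttd$, in such a way that only
$\tto$ can be next to $\ttd$. Say there are $\delta$ letters $\ttd$, and $L$
positions left to fill with $\tta$ and $\ttb$. These positions split into maximal
intervals of consecutive integers, which we call \emph{blocks}. Under the rule
for $\cQ$, all letters of a block except the last must be $\ttb$. Under the rule
for $\cR$, the letters of a block must alternate. In both cases, the last letter
of each block can be chosen freely, and it determines the block.

It remains to impose the size constraints. If $\alpha$ letters $\tta$ are used,
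then $|A|=\delta+\alpha$ and $|B|=\delta+L-\alpha$. So $\alpha$ must lie in
$$
I=\{\alpha\in{\mathbb Z}: L-(t-\delta)\le\alpha\le t-\delta\},
$$
a possibly empty interval that is symmetric about $L/2$.

Now fix also the last letters of the blocks of even length, and let $q$ of them
be $\tta$. Let $c$ be the number of blocks of odd length. If $i$ of these end in
$\tta$, then $\alpha=q+i$ under the rule for $\cQ$, and $\alpha=(L-c)/2+i$ under
the rule for $\cR$. The numbers of members of $\cQ$ and of $\cR$ that agree with
our choices are therefore
$$
\sum_{\alpha\in I}\binom{c}{\alpha-q}
\qquad\text{and}\qquad
\sum_{\alpha\in I}\binom{c}{\alpha-(L-c)/2},
$$
respectively. Each is a sum of $\binom{c}{i}$ over $|I|$ consecutive integers
$i$, and the second range is centred at $c/2$. Since $\binom{c}{i}$ is a
non-increasing function of $|i-c/2|$, the second sum is at least the first.
Adding over all choices gives $|\cQ|\le|\cR|$. This proves
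Proposition~\ref{prop:key}, and with it Theorem~\ref{thm:main}. \qed

\medskip

Theorem~\ref{thm:main} is Conjecture~4.1 of \cite{KZ13}. By
Lemma~\ref{lem:basic}(a), we have $|\Phi_t(\y)|\le V(\om(\y'),t)$ for every $\y$.
Hence we also obtain Conjecture~3.1 of that paper, whose cases $t=1,2,3$ give its
Theorem~3.2.

\begin{corollary}\label{cor:phi}
For all positive integers $n$ and $t$, the function $\y\mapsto1/|\Phi_t(\y)|$ is
a fractional covering, and $M(n,t)\le\sum_{\y\in\Sigma^n}1/|\Phi_t(\y)|$.
\end{corollary}

\section{Upper Bounds on $R(\tau)$}\label{sec:R}

For $0<\tau\le\frac12$, let
$R(\tau)=\limsup_{n\to\infty}\frac1n\log_2M(n,\lceil\tau n\rceil)$, and write
$\sfh$ for the binary entropy function.

Theorem~5.1 of \cite{KZ13} is \eqref{eq:main} with $V(\om,t)$ replaced by
$\sum_{j=0}^t\binom{\om+1-j}{j}$, and Theorem~5.2 there is its asymptotic form.
This sum is at most $V(\om,t)$ term by term, so Theorem~\ref{thm:main} supersedes
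both. It yields the following bound, which was derived in
\cite[Section~7]{KZ13} on the assumption of Conjecture~4.1.

\begin{corollary}\label{cor:rate}
For $0<\tau\le\frac12$, we have
$$
R(\tau)\le
\begin{cases}
\sfh(\nu^*)-\nu^*\sfh(\tau/\nu^*) & \text{if } \tau<1/6,\\
\log_2(3/2) & \text{if } \tau\ge1/6,
\end{cases}
$$
where $\nu^*=\frac14\bigl(1+\tau+\sqrt{\tau^2-6\tau+1}\bigr)$.
\end{corollary}

\begin{proof}
Apply the usual entropy estimates for binomial coefficients to \eqref{eq:main},
with $\om=\nu n$. This gives $R(\tau)\le\max_{0\le\nu\le1}f(\nu)$, where
$f(\nu)=\sfh(\nu)-\nu$ for $\nu\le2\tau$, and
$f(\nu)=\sfh(\nu)-\nu\,\sfh(\tau/\nu)$ for $\nu\ge2\tau$. The function
$\sfh(\nu)-\nu$ increases up to $\nu=1/3$ and then decreases. For $2\tau<\nu<1$,
the derivative $f'(\nu)=\log_2[(1-\nu)(\nu-\tau)/\nu^2]$ has the opposite sign to
$p(\nu)=2\nu^2-(1+\tau)\nu+\tau$. Note that $p(2\tau)=\tau(6\tau-1)$ and $p(1)=1$.

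If $\tau<1/6$, it follows that $f$ increases up to the larger root $\nu^*$ of
$p$, and then decreases. If $\tau\ge1/6$, then $p(2\tau)\ge0$ and
$p'(2\tau)=7\tau-1>0$. So $f$ decreases beyond $2\tau$, and its maximum is
$f(1/3)=\log_2(3/2)$.
\end{proof}

The remaining bound of \cite{KZ13}, Theorem~6.1, is proved there by an
information-theoretic argument. It too follows from \eqref{eq:cover}. We pair the
cells as in \cite[Section~6]{KZ13}, so that grains act as asymmetric errors (see
also \cite{SR15}), and then use the natural sphere-packing weights for such
errors.

\begin{proposition}\label{prop:pairs}
For all positive integers $m$ and $t$, we have
$M(2m,t)\le2^{2m+t}\big/\binom{m+t}{t}$. Hence, for $0<\tau\le\frac12$,
$$
R(\tau)\le\frac12\left(1+\sfh\Bigl(\frac12-\tau\Bigr)
-\Bigl(\frac12+\tau\Bigr)\sfh\Bigl(\frac{2\tau}{\frac12+\tau}\Bigr)\right).
$$
\end{proposition}

\begin{proof}
For $\y\in\Sigma^{2m}$, let $k(\y)$ count the pairs $(y_{2j-1},y_{2j})$ with
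unequal entries, and put $\sfw(\y)=1/\binom{k(\y)+t}{t}$. If $k(\x)\ge t$, then
placing grains on $t$ of the unequal pairs of $\x$ gives $\binom{k(\x)}{t}$
words, each of weight $1/\binom{k(\x)}{t}$. If $k(\x)<t$, then placing grains on
all of them gives a word of weight $1$. So $\sfw$ is a fractional covering, and
$$
M(2m,t)\le2^m\sum_{k=0}^m\frac{\binom{m}{k}}{\binom{k+t}{t}}
=2^m\sum_{k=0}^m\frac{\binom{m+t}{k+t}}{\binom{m+t}{t}}
\le\frac{2^{2m+t}}{\binom{m+t}{t}} .
$$
Splitting a code according to its last bit shows that $M(2m+1,t)\le2M(2m,t)$.
Thus $R(\tau)\le1+\tau-(\frac12+\tau)\,\sfh\bigl(\tau/(\frac12+\tau)\bigr)$. This
expression and the one in the statement both expand to
$\frac12+\tau+\tau\log_2\tau-(\frac12+\tau)\log_2(\frac12+\tau)$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Inequality \eqref{eq:key} is a statement about an average, and it does not hold
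term by term. For $\x=0100$ and $t=2$, the set $\Phi_2(\x)$ consists of $0100$,
$0110$ and $0000$, and \eqref{eq:key} reads $4+4+1\le3^2$. Two of the three terms
exceed $|\Phi_2(\x)|=3$, and the total meets the bound exactly. Counting pairs
takes care of such compensation for all $t$ at once, where \cite{KZ13} had to
track it separately for $t=2$ and $t=3$.

We do not claim that the bounds above are the best available. In particular,
Sharov and Roth \cite{SR15} have stronger bounds on the asymptotic rate, which
show that $R(\tau)=\frac12$ for $\frac18\le\tau\le\frac12$.

\end{document}
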